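# Tree Approximation for Anisotropic hp-Adaptivity in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In anisotropic hp-approximation the cube $[0,1)^d$ is divided by successive bisections, each in a freely chosen coordinate direction, and every cell receives an order. The complexity is the sum of the orders, and no conformity is imposed. We assume only that the local error of each order does not increase when a box is replaced by a smaller one. For any $N$ and $0<\varepsilon\le1$, we construct a partition of complexity at most $N$ whose error is at most $(1+\varepsilon)\sigma_N$, where $\sigma_N$ is the best possible error of that complexity. The algorithm is deterministic and uses $(2dN/\varepsilon)^{O(d)}$ evaluations of local errors and arithmetic operations, independently of the depth of refinement and of the size of $\sigma_N$. The largest local error can be minimized exactly with $(2dN)^{O(d)}$ operations. For abstract local errors, every deterministic algorithm that keeps the budget $N$ needs at least of the order of $N^{d-1}$ evaluations. Under the weaker assumptions of the isotropic theory it needs exponentially many, already for $d=2$.

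**Keywords:** hp-adaptivity, anisotropic refinement, tree based algorithms, near-best approximation, instance optimality.
**MSC numbers:** 41A15, 41A63, 65D15, 65N50, 68W25.

## 1 Introduction

An hp-adaptive method decides for each element whether to subdivide it or to raise its polynomial order. If each element can be subdivided in only one way, all partitions are subtrees of one master tree. In that setting Binev [2] showed how to find, with at most $\mathcal O(N^2)$ operations, an approximation of complexity $N$ whose error is at most $\frac{2N-1}{N-n+1}$ times the best error of any complexity $n\le N$.

In three dimensions a single master tree of shape regular elements is not enough. Solutions of elliptic problems are singular along edges, and the known exponential rates rely on elements that are arbitrarily long in the direction of an edge [15]. An adaptive method must therefore also choose the *direction* of each subdivision. Existing codes do so by local optimization [6, 9], with no guarantee of being close to the best partition. The goal of this paper is to show that the directions, the subdivisions and the orders can be optimized together, to any prescribed relative accuracy, at a cost that is polynomial in the complexity of the result when the dimension is fixed.

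Let $\Omega=[0,1)^d$. A *box* is a product $\Delta=\Delta_1\times\dots\times\Delta_d\subset\Omega$ of half-open dyadic intervals. Bisecting $\Delta_i$ gives the two *halves* of $\Delta$ in direction $i$. An *hp-partition* of a box is a pair $\Pi=(T,\mathcal P)$. Here $T$ is a finite full binary tree rooted at this box, in which the children of each internal node are its halves in some direction, and $\mathcal P$ assigns an integer order $\mathcal P(\Delta)\ge1$ to each leaf $\Delta\in\mathcal L(T)$. We also call the leaves *cells*. Given local errors $e_p(\Delta)\in[0,\infty)$, the complexity and the error of $\Pi$ are

$$\#\Pi:=\sum_{\Delta\in\mathcal L(T)}\mathcal P(\Delta),\qquad \mathcal E(\Pi):=\sum_{\Delta\in\mathcal L(T)}e_{\mathcal P(\Delta)}(\Delta).\tag{1.1}$$

Our only requirement on the local errors is *monotonicity*:

$$e_p(\Delta')\le e_p(\Delta)\qquad\text{for all }p\ge1\text{ and all boxes }\Delta'\subset\Delta.\tag{1.2}$$

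For example, let $f\in H^1(\Omega)$ and let $e_p(\Delta)$ be the minimum of $\|f-g\|^2_{H^1(\Delta)}$ over all tensor product polynomials $g$ of coordinate degrees $p_1-1,\dots,p_d-1$ with $p_1\cdots p_d\le p$. Then (1.2) holds, $\#\Pi$ bounds the number of degrees of freedom, and the choice of anisotropic degrees is included. The same applies to the $L_q$-norms.

The isotropic theory [2] assumes instead that

$$e_1(\Delta)\ge e_1(\Delta')+e_1(\Delta'')\qquad\text{and}\qquad e_p(\Delta)\ge e_{p+1}(\Delta),\tag{1.3}$$

where $\Delta',\Delta''$ are the children of $\Delta$. In our setting we read this for the halves in every direction. In the application to finite elements [5], subadditivity is assumed for every order, and this implies (1.2).

The best errors of complexity $N$ are

$$\sigma_N:=\min_{\#\Pi\le N}\mathcal E(\Pi),\qquad \tau_N:=\min_{\#\Pi\le N}\ \max_{\Delta\in\mathcal L(T)}e_{\mathcal P(\Delta)}(\Delta),\tag{1.4}$$

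where $\Pi$ runs over the hp-partitions of $\Omega$. The second quantity is the relevant one for approximation in the uniform norm.

The near-best algorithms of [2, 3, 4] depend on the master tree. With free directions, an optimal partition can be found by dynamic programming over all boxes of a given resolution, as in Donoho's dyadic CART [10] and its polynomial versions [7]. The cost is then exponential in the depth, which may be as large as $N-1$. On geometric meshes this removes the advantage of exponential convergence. For the related problem of anisotropic triangulations, Cohen and Mirebeau [8, Remark 6.1] note the combinatorial complexity of optimizing over all splitting scenarios and study greedy rules. The recursion of Ehrenfeucht and Haussler [11] for decision trees does not depend on a resolution, but its known bound is quasi-polynomial. Output-sensitive algorithms for dyadic boxes exist for a different question, namely whether given boxes cover the cube [1]. We know of no earlier algorithm of polynomial cost that comes within a constant factor of $\sigma_N$ for $d\ge2$.

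By an *operation* we mean an evaluation of one $e_p(\Delta)$, an arithmetic operation or comparison of real numbers, or a memory access. Our main result is the following.

**Theorem 1.1** *Let the local errors satisfy (1.2). There are an absolute constant $C$ and a deterministic algorithm that, given $d,N\ge1$ and $0<\varepsilon\le1$, finds an hp-partition $\Pi$ of $\Omega$ with*

$$\#\Pi\le N\qquad\text{and}\qquad\mathcal E(\Pi)\le(1+\varepsilon)\,\sigma_N\tag{1.5}$$

*in at most $(2dN/\varepsilon)^{Cd}$ operations. An hp-partition that attains $\tau_N$ exactly is found in at most $(2dN)^{Cd}$ operations.*

Running the algorithm for $N=1,2,\dots$ until the error is at most $(1+\varepsilon)\eta$ gives the version with a tolerance.

**Corollary 1.2** *Assume (1.2). Let $\eta>0$, and suppose that there is a least $n$ with $\sigma_n\le\eta$. Without knowing $n$, one finds $\Pi$ with $\#\Pi\le n$ and $\mathcal E(\Pi)\le(1+\varepsilon)\eta$ in at most $(2dn/\varepsilon)^{(C+1)d}$ operations.*

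In particular, if $\sigma_N\le C_0\exp(-bN^\alpha)$ with $b,\alpha>0$, then for fixed $d$ the accuracy $\eta$ is reached with a number of operations polynomial in $\log(1/\eta)$. The algorithm needs no information about the location or orientation of the singularities.

The next result shows that the form of Theorem 1.1 cannot be improved in our abstract setting. The exponent must be linear in $d$, the factor $1+\varepsilon$ cannot be dropped, and (1.2) cannot be replaced by (1.3).

**Theorem 1.3** *Consider deterministic algorithms that access the local errors only by evaluating them, and let $C_1<\infty$.*

*(a) Let $d,N\ge2$. An algorithm that achieves $\#\Pi\le N$ and $\mathcal E(\Pi)\le C_1\sigma_N$ for all errors satisfying both (1.2) and (1.3) needs at least $\binom{N+d-2}{d-1}-1$ evaluations in the worst case.*

*(b) Let $N\ge2$ and $\varepsilon=2^{1-N}$. An algorithm that achieves (1.5) for all errors satisfying both (1.2) and (1.3) needs at least $\varepsilon^{-1}-2$ evaluations in the worst case.*

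*(c) Let $d=2$ and $k\ge1$. An algorithm that achieves $\mathcal E(\Pi)\le C_1\sigma_{4k+2}$ for all errors satisfying (1.3) needs at least $2^k-1$ evaluations in the worst case, however large $\#\Pi$ is allowed to be.*

**Remark 1.4** *The constant $C$ given by our proof is large, and we make no claim about practical running times. As in [2], the partitions may have arbitrary hanging nodes. The lower bounds concern abstract local errors, which need not come from a function.*

The algorithm is a short dynamic program. When it divides a budget between two halves, it first tries the half with the smaller share, as in [11], and looks at the other half only if this succeeds. The difficulty is to count the boxes that it examines, since there are $d$ directions at each of up to $N-1$ consecutive bisections. We show that each examined box can be reconstructed from $\mathcal O(d\log(2dN/\varepsilon))$ bits. The reconstruction does not know the order of the bisections. It advances in all directions at once and is told when each of them should pause. A pause has to be specified precisely only if it is going to be long, and this keeps the description short.

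We present this counting argument in Section 2. The algorithm and the proof of Theorem 1.1 are in Section 3, and Theorem 1.3 is proved in Section 4.

## 2 Counting Results for Boxes with Prices

In this section and the next one we set

$$r:=d+1,\qquad h:=4d.$$

We repeatedly use that two dyadic intervals are either disjoint or nested. A *step* from a box consists of bisecting it, keeping one half and discarding the other. A *price* is a function $V$ on boxes such that $\inf V>0$ and

$$V(\Delta')\le V(\Delta)\ \text{ if }\Delta'\subset\Delta,\qquad V(\Delta)\le V(\Delta')+V(\Delta'')\ \text{ if }\Delta',\Delta''\text{ are halves of }\Delta.\tag{2.1}$$

A *$V$-leg* is a finite, possibly empty, sequence of consecutive steps such that the halves discarded at all steps *except the first* have total price at most $1/2$.

Fix prices $V_1,\dots,V_K$ with

$$V_{k+1}\le rV_k\quad(1\le k<K),\qquad V_K\ge1.\tag{2.2}$$

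We call a box $Z$ *reachable* if there are boxes $\Omega=Z^0\supset Z^1\supset\dots\supset Z^K=Z$ such that, for $k=1,\dots,K$,

$$V_k(Z^k)\ge1,\quad\text{and } Z^k\text{ is obtained from }Z^{k-1}\text{ by }h\text{ consecutive }V_k\text{-legs.}\tag{2.3}$$

The number of steps in a leg is not restricted. Nevertheless, the following bound holds.

**Theorem 2.1** *Under (2.2) there are at most $B^K$ reachable boxes, where $B:=(2d+1)^h\,\big(r(h+1)\big)^d$.*

To prepare the proof we describe a *decoder*, which knows the prices but not $Z$. It holds a box $A$, initially $\Omega$, and passes through $K$ *stages* of $h$ *rounds* each. For each round it receives an instruction with two parts:

- a *forced step*, which is a direction and a side, or "none";
- *limits* $t_1,\dots,t_d\ge0$.

In stage $k$, let $\pi_i(A)$ be the smaller of the $V_k$-prices of the two halves of $A$ in direction $i$.

**A round of the decoder:**

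(i) apply the forced step to $A$, and set $u_1=\dots=u_d=0$;

(ii) call direction $i$ *eligible* if $u_i+\pi_i(A)\le t_i$; **end** the round if no direction is eligible;

(iii) choose the eligible $i$ with the smallest value of $u_i+\pi_i(A)$, and the smallest such $i$ in case of a tie;

(iv) add $\pi_i(A)$ to $u_i$, discard the cheaper half of $A$ in direction $i$ (the lower one in case of a tie), and **go to** (ii).

The steps made in (iv) are called *paid*. Each round ends because $\inf V_k>0$. The rule (iii) is the balancing rule known from server problems [13].

We now fix a reachable box $Z$, together with the boxes $Z^k$ and the legs in (2.3), and construct instructions that lead the decoder to $Z$. For a direction $i$ put

$$\ell_i(A):=\min\{\ell\in\{1,\dots,K\}:A_i\not\subset Z^\ell_i\},$$

with $\ell_i(A):=K+1$ if there is no such $\ell$. Thus $A_i\subset Z_i^\ell$ exactly when $\ell<\ell_i(A)$, and $\ell_i(A)$ does not decrease as $A$ shrinks.

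The instructions are obtained from a *guided run*, in which the limits may change during a round. Round $s$ of stage $k$ is attached to the $s$-th leg between $Z^{k-1}$ and $Z^k$. Let this leg start at the box $X$, and let $Y^0\supset Y^1\supset\dots\supset Y^q$ be the boxes kept in its steps. For an empty leg put $q=0$ and $Y^0=X$. All these boxes contain $Z^k$.

We call the guided run *regular* up to a given moment if $A\cap Z\ne\emptyset$ at that moment and every round begun so far has begun with $A\subset X$. We define the run for as long as it is regular, and then prove that it always is.

The forced step replaces $A$ by $A\cap Y^0$. Since $A\subset X$ and $A$ meets $Z\subset Y^0$, this box is either $A$ or a half of $A$, and it still meets $Z$. Throughout stage $k$ we have $A\subset Z^{k-1}$ and hence $\ell_i(A)\ge k$. Direction $i$ is *active* in the round if $\ell_i(A)=k$ after the forced step. An inactive direction has $t_i=0$ and makes no paid step. For an active direction we set, at each moment,

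$$t_i:=\begin{cases}1/2&\text{if }\ell_i(A)=k,\\[2pt] \text{the least multiple of }\tfrac12r^{k-\ell_i(A)}\text{ that is }\ge u_i&\text{if }\ell_i(A)>k.\end{cases}\tag{2.4}$$

In both cases $t_i$ is an integer multiple of $\frac12r^{k-\ell_i(A)}$, and

$$0\le t_i-u_i\le\tfrac12r^{k-\ell_i(A)}.\tag{2.5}$$

**Lemma 2.2** *The limits do not increase during a round of the guided run. The round is unchanged if the limits are replaced from the start by their final values.*

*Proof.* The limit $t_i$ changes only at a paid step in direction $i$. After such a step, $u_i$ is at most the old $t_i$. The old $t_i$ is also a multiple of the new value of $\frac12r^{k-\ell_i(A)}$, because $r$ is an integer and $\ell_i(A)$ has not decreased. So the new $t_i$ is at most the old one.

With the final limits, the set of eligible directions at each moment can therefore only be smaller. It still contains the direction $i$ that was chosen, since the value of $u_i$ after that step is at most the final $u_i$, and hence at most the final $t_i$. Thus the same choices are made. At the end the two sets of limits coincide, so the round ends at the same moment. ∎

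The decoder may cut into the boxes $Z^\ell$. Call a paid step in direction $i$ an *$\ell$-excess step* if $\ell_i(A)>\ell$ just before it. The next lemma shows that such steps remove little.

**Lemma 2.3** *Suppose that the guided run is regular up to some moment of stage $k$, and let $k\le\ell\le K$. Then:*

*(a) only $\ell$-excess steps have changed $A\cap Z^\ell$;*

*(b) the halves discarded in the $\ell$-excess steps so far have total $V_\ell$-price less than $1/2$, and $V_\ell(A\cap Z^\ell)>1/2$;*

*(c) if the next step is a paid one, then $A$ still meets $Z$ after it.*

*Proof.* (a) A forced step made in a stage $k'\le\ell$ intersects $A$ with a box containing $Z^{k'}\supset Z^\ell$, so it does not change $A\cap Z^\ell$. Consider a paid step in direction $i$ that is not an $\ell$-excess step. Before it, $A_i$ meets $Z^\ell_i$ and is not contained in it. Hence $Z_i^\ell$ lies in one half of $A_i$. This is the half that was kept, since $A$ still meets $Z\subset Z^\ell$.

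(b) Fix a direction $i$ in which an $\ell$-excess step has been made, and consider the first round containing one. Let $k'\le\ell$ be its stage. Direction $i$ is active in this round, so $\ell_i(A)=k'\le\ell$ after the forced step, and $\ell_i(A)$ becomes larger than $\ell$ at a paid step of the round. Just after that step, (2.5) gives $t_i-u_i\le\frac12r^{k'-\ell-1}$. By Lemma 2.2 this bounds the total $V_{k'}$-price of the halves discarded in direction $i$ during the rest of the round. By (2.2), their total $V_\ell$-price is at most $1/(2r)$. In all later rounds of the stages up to $\ell$, direction $i$ is inactive. Summing over the directions gives the bound $d/(2r)<1/2$.

An $\ell$-excess step bisects $A\cap Z^\ell$ and removes a half of it that lies in the discarded half $H$ of $A$. By (2.1), it lowers $V_\ell(A\cap Z^\ell)$ by at most $V_\ell(H)$. The initial value is $V_\ell(Z^\ell)\ge1$, so (a) gives $V_\ell(A\cap Z^\ell)>1/2$.

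(c) Let the step be in direction $i$, and put $\ell':=\ell_i(A)\ge k$. If $\ell'=K+1$, then $A_i\subset Z_i$ and both halves meet $Z$. Otherwise $Z_i^{\ell'}$ lies in one half of $A_i$. The corresponding half $H$ of $A$ meets $Z$ and contains $A\cap Z^{\ell'}$. By (2.2), part (b) and (2.5),

$$V_k(H)\ge r^{k-\ell'}V_{\ell'}(A\cap Z^{\ell'})>\tfrac12r^{k-\ell'}\ge t_i-u_i.$$

The decoder cannot pay for $H$, so $H$ is kept. ∎

The second fact we need is that the decoder keeps up with the leg, although it does not know the order of its steps.

**Lemma 2.4** *If the guided run is regular at the start of a round, then it is regular throughout that round, and the round ends with $A\subset Y^q$.*

*Proof.* Regularity follows from Lemma 2.3(c). For $1\le j\le q$ let $a_j:=V_k(Y^{j-1}\setminus Y^j)$. Put $S_j:=a_1+\dots+a_j$ and $S_0:=0$, so that $S_q\le1/2$. After the forced step, let $j(A)$ be the largest $j$ with $A\subset Y^j$.

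We prove by induction that $\max_iu_i\le S_j$ at the moment when $j(A)$ first takes a value $j$, and that the round cannot end while $j(A)<q$. The first assertion holds initially, since all $u_i$ are zero.

Suppose that it holds for a value $j<q$, and let $i$ be the direction of the step from $Y^j$ to $Y^{j+1}$. As long as $j(A)=j$, the box $A$ lies in $Y^j$ and meets $Y^{j+1}$ without lying in it. Hence $A_i=Y^j_i$. This has three consequences.

1. Since $Y^j_i\not\subset Z^k_i$, we have $\ell_i(A)=k$. So direction $i$ is active and $t_i=1/2$.
2. One half of $A$ in direction $i$ lies in $Y^j\setminus Y^{j+1}$. So $\pi_i(A)\le a_{j+1}$.
3. A step in direction $i$ keeps the half that meets $Z$, and so increases $j(A)$. Thus $u_i\le S_j$ as long as $j(A)=j$.

Therefore $u_i+\pi_i(A)\le S_{j+1}\le t_i$. Direction $i$ is eligible and the round continues. By rule (iii), whichever direction $i'$ is chosen has $u_{i'}\le S_{j+1}$ after its step. When $j(A)$ increases to some $j'\ge j+1$, all the $u_{i'}$ are consequently at most $S_{j+1}\le S_{j'}$. This completes the induction. ∎

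**Proof of Theorem 2.1.** Each leg starts where the preceding one ends. By Lemma 2.4 the whole guided run is therefore regular, and it ends with $A\subset Z$. Since $V_K\ge1$, Lemma 2.3(b) shows that there was no $K$-excess step. Lemma 2.3(a) then gives $A\cap Z=Z$, so $A=Z$.

By Lemma 2.2, the box $Z$ is thus determined by the forced steps and the final limits of all rounds. There are at most $(2d+1)^{hK}$ sequences of forced steps. It remains to count the sequences of final limits for one direction $i$.

Let $S\subset\{1,\dots,K\}$ be the set of stages in which $i$ is active at least once. In the other stages all its limits are zero. Fix $k\in S$, and let $k+g$ be the next element of $S$, with $k+g:=K+1$ if there is none. Since $\ell_i(A)$ does not decrease, $i$ is active in stage $k$ exactly in the rounds $1,\dots,s$ for some $s\le h$. Its final limit is $1/2$ in the rounds before $s$ and $0$ in the rounds after $s$.

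At the end of round $s$ we have $\ell_i(A)\le k+g$. Hence the final limit in that round is a multiple of $\frac12r^{-g}$. It is at most $1/2$. It is also positive, since either it equals $1/2$ or a paid step has been made in direction $i$. There are therefore at most $hr^g$ possibilities for stage $k$.

The gaps $g$ add up to at most $K$. So the number of sequences for direction $i$ is at most

$$\sum_{S\subset\{1,\dots,K\}}h^{\#S}r^K=\big(r(h+1)\big)^K.$$

Taking the product over the $d$ directions completes the proof. ∎

## 3 Adaptive Strategy for Anisotropic hp-Refinements

We first treat a problem with integer data. Let $w_p(\Delta)$ be positive integer *weights* that satisfy (1.2), and let $w(\Pi)$ be their sum over the cells of $\Pi$, as in (1.1). We say that a box $\Delta$ *fits* $(n,m)$ if it has an hp-partition with $\#\Pi\le n$ and $w(\Pi)\le m$.

The following recursive procedure, defined for $n,m\ge1$, decides whether this is the case. Every answer is stored, and each positive answer is stored together with the choice that produced it.

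**Algorithm** $\mathrm{Fit}(\Delta,n,m)$**:**

(i) if the answer for $(\Delta,n,m)$ is stored, **return** it;

(ii) if $n>1$ and $\mathrm{Fit}(\Delta,n-1,m)$ answers *yes*, **return** *yes*;

(iii) if $w_n(\Delta)\le m$, **return** *yes*;

(iv) for each direction, for both ways of naming the halves $\Delta',\Delta''$ of $\Delta$, and for all integers $1\le n'\le n/2$ and $1\le m'<m$:

- call $\mathrm{Fit}(\Delta',n',m')$;
- only if it answers *yes*, call $\mathrm{Fit}(\Delta'',n-n',m-m')$;
- if both answer *yes*, **return** *yes*;

(v) **return** *no*.

**Lemma 3.1** *$\mathrm{Fit}(\Delta,n,m)$ answers yes if and only if $\Delta$ fits $(n,m)$. In that case a corresponding hp-partition can be read off from the stored choices.*

*Proof.* We use induction on $n$. Each positive answer clearly comes with a partition. Conversely, let $\Delta$ fit $(n,m)$. If it fits $(n-1,m)$, step (ii) applies. Otherwise the partition has complexity exactly $n$. If it has one cell, step (iii) applies. If not, its first bisection divides it into two hp-partitions, one of which has complexity $n'\le n/2$ and weight $m'$ with $1\le m'<m$. This choice occurs in (iv). ∎

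The link with Section 2 is provided by the functions

$$V_{\nu,\mu}(\Delta):=\min_\Pi\Big(\frac{\#\Pi}{\nu}+\frac{w(\Pi)}{\mu}\Big),\tag{3.1}$$

where $\nu,\mu$ are positive integers and $\Pi$ runs over all hp-partitions of $\Delta$. They are used only in the analysis.

**Lemma 3.2** *Each $V_{\nu,\mu}$ is a price.*

*Proof.* We have $V_{\nu,\mu}\ge1/\nu$. Joining hp-partitions of two halves gives the second inequality in (2.1).

For the first, let $\Delta'\subset\Delta$ and let $\Pi$ be an hp-partition of $\Delta$. The nonempty intersections of its cells with $\Delta'$ are the leaves of a bisection tree for $\Delta'$. This follows by induction on the tree, because a bisection of $\Delta$ either bisects $\Delta'$ or leaves it inside one half. Give each intersection the order of the cell it comes from. The complexity does not increase, and by (1.2) neither does the weight. ∎

**Theorem 3.3** *Let the weights satisfy (1.2). The computation of $\mathrm{Fit}(\Omega,N,M)$ involves at most $(rNM)^{13d}$ different boxes and takes $\mathcal O\big((rNM)^{13d+3}\big)$ operations, with an absolute implied constant.*

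*Proof.* Call an execution of $\mathrm{Fit}(\Delta,n,m)$ *critical* if it reaches step (iii). By Lemma 3.1, $\Delta$ then does not fit $(n-1,m)$. In other words,

$$\text{every hp-partition }\Pi\text{ of }\Delta\text{ has }\ \#\Pi\ge n\ \text{ or }\ w(\Pi)>m.\tag{3.2}$$

The first call on any box leads through step (ii) to a critical execution with $n=1$ on the same box. It is therefore enough to count the boxes of critical executions.

Fix a critical execution. Let $(\Delta^j,n_j,m_j)$, $j=0,\dots,J$, be the critical executions that are in progress at that time, in the order in which they were started, the last being the given one. Then $\Delta^0=\Omega$, $n_0\le N$ and $m_0=M$. We pass from $j$ to $j+1$ by one call in (iv), possibly followed by calls in (ii). Hence $\Delta^{j+1}$ is a half of $\Delta^j$, and the sequences $n_j$ and $m_j$ are strictly decreasing. The two calls in (iv) give the alternative

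$$n_{j+1}\le n_j/2\qquad\text{or}\qquad\Delta^j\setminus\Delta^{j+1}\text{ fits }(n_j-n_{j+1},\,m_j-m_{j+1}).\tag{3.3}$$

We show that $\Delta^J$ is reachable for one of a small number of sequences of prices.

*The prices.* Round $n_j$ and $m_j$ down to powers of $r$. The resulting pairs are nonincreasing in both components. So they all occur in a sequence $(\nu_k,\mu_k)$, $k=1,\dots,K$, that starts with the pair for $j=0$, ends with $(1,1)$, and divides one component by $r$ at each move. We have

$$K\le K_0:=\lfloor\log_rN\rfloor+\lfloor\log_rM\rfloor+1.$$

The prices $V_k:=V_{\nu_k,\mu_k}$ satisfy (2.2). Let $k(j)$ be the position of the pair for $j$ in this sequence. Put $Z^0:=\Omega$ and, for $k\ge1$, put $Z^k:=\Delta^j$, where $j$ is the last index with $k(j)\le k$. For this index $\nu_k\le n_j$ and $\mu_k\le m_j$, so (3.2) gives $V_k(Z^k)\ge1$. Also $Z^K=\Delta^J$.

*The legs.* Fix $k$. For the indices $j$ with $k(j)=k$, the numbers

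$$\varphi_j:=\frac{n_j}{\nu_k}+\frac{m_j}{\mu_k}$$

are decreasing and lie in $[2,2r)$. Group these indices according to the value of $\lfloor2\varphi_j\rfloor$. This gives at most $4r-4=h$ groups of consecutive indices.

Let $j$ and $j+1$ belong to the same group. The first case of (3.3) is impossible, since it would give $n_j-n_{j+1}\ge n_{j+1}\ge\nu_k$ and hence $\varphi_j-\varphi_{j+1}\ge1$. The second case yields

$$V_k(\Delta^j\setminus\Delta^{j+1})\le\varphi_j-\varphi_{j+1}.$$

Over one group these bounds add up to less than $1/2$. Thus the step into the first box of a group (absent for $j=0$), followed by the steps within the group, is a $V_k$-leg. After adding empty legs we obtain (2.3), so $\Delta^J$ is reachable.

*The count.* There are $2^{K-1}$ sequences $(\nu_k,\mu_k)$ of length $K$ that end with $(1,1)$. By Theorem 2.1 the number of boxes is at most

$$\sum_{K=1}^{K_0}2^{K-1}B^K\le(2B)^{K_0}.$$

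The inequalities $2\le r$, $2d+1\le r^2$ and $h+1\le r^3$ give $2B\le r^{12d+1}\le r^{13d}$. Since $r^{K_0}\le rNM$, the first assertion follows.

For each box at most $NM$ triples are executed, and each execution makes $\mathcal O(dNM)$ calls. Every box results from fewer than $N$ bisections, so it is described by $d$ binary strings of total length less than $N$. If the boxes are kept in a prefix tree, a stored answer is found in $\mathcal O(N+d)$ operations. This proves the second assertion. ∎

It remains to pass from integer weights to real errors. We determine the scale of the error by Megiddo's parametric search [14], and then round as in the approximation schemes for the knapsack problem [12].

**Proof of Theorem 1.1.** For $t\ge0$ define

$$w^t_p(\Delta):=\begin{cases}1&\text{if }e_p(\Delta)\le t,\\ N+1&\text{otherwise.}\end{cases}$$

These weights satisfy (1.2), and with them $\Omega$ fits $(N,N)$ exactly when $\tau_N\le t$. So one run of $\mathrm{Fit}(\Omega,N,N)$ compares a given $t$ with $\tau_N$. Each run starts with an empty table of answers.

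Define $w^*$ in the same way, with the condition $e_p(\Delta)<\tau_N$. Although $\tau_N$ is unknown, we can evaluate $w^*_p(\Delta)$ by making the comparison above with $t=e_p(\Delta)$. Run $\mathrm{Fit}(\Omega,N,N)$ with the weights $w^*$. By the definition of $\tau_N$ the answer is *no*.

One of the errors for which $w^*$ was evaluated must equal $\tau_N$. Otherwise the run with the weights $w^{\tau_N}$ would be identical and would also answer *no*, which is false. Hence $\tau_N$ is the smallest of the errors for which $w^*$ was found to be $N+1$. A last run with $w^{\tau_N}$ gives a partition that attains $\tau_N$. By Theorem 3.3 the total cost is $\mathcal O\big((rN^2)^{26d+6}\big)$. This proves the second statement of the theorem.

A partition of complexity at most $N$ has at most $N$ cells, so

$$\tau_N\le\sigma_N\le N\tau_N.$$

If $\tau_N=0$, the partition just found satisfies (1.5). Otherwise put

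$$\lambda:=\frac{\varepsilon\tau_N}{N},\qquad w_p(\Delta):=\Big\lfloor\frac{e_p(\Delta)}{\lambda}\Big\rfloor+1.$$

These weights satisfy (1.2), and the test in step (iii) is just the comparison $e_n(\Delta)<m\lambda$. Run $\mathrm{Fit}(\Omega,N,M)$ for $M=1,2,\dots$ until the answer is *yes*, and let $\Pi$ be the resulting partition. A partition that attains $\sigma_N$ has weight at most $\sigma_N/\lambda+N$. Therefore we stop with

$$M\le\frac{\sigma_N}{\lambda}+N\le\frac{2N^2}{\varepsilon},$$

and

$$\mathcal E(\Pi)\le\lambda\,w(\Pi)\le\lambda M\le\sigma_N+\varepsilon\tau_N\le(1+\varepsilon)\sigma_N.$$

There are at most $2N^2/\varepsilon$ runs, each costing $\mathcal O\big((2rN^3/\varepsilon)^{13d+3}\big)$ operations. Since $r\le2d$, the theorem follows. ∎

**Remark 3.4** *About dyadic intervals we used only that they form an infinite binary tree in which two nodes are either nested or disjoint. Theorem 1.1 therefore holds for the product of any $d$ binary master trees. Prisms are an example with $d=2$: a triangle and an interval are bisected independently, which is also the natural setting for space-time meshes.*

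**Remark 3.5** *Theorem 1.1 provides an anisotropic coarsening step of the kind used in [5]. Suppose that a solver has produced $v$ with $\|u-v\|_{H^1(\Omega)}\le\delta$, and apply the algorithm to the $H^1$-errors of $v$ described after (1.2). By the triangle inequality, the resulting piecewise polynomial $g$ has at most $N$ degrees of freedom and satisfies, in the broken $H^1$-norm,*

$$\|u-g\|\le\delta+\sqrt{1+\varepsilon}\,\big(\sigma_N(u)^{1/2}+\delta\big).$$

*We do not analyze the cost of computing $v$.*

## 4 Lower Bounds for the Number of Evaluations

All three parts of Theorem 1.3 follow from one observation. Suppose that a class of local errors contains a reference family $e^0$ and $L$ variants of it, with the following properties:

- each value $e_p(\Delta)$ differs from the reference value in at most one variant;
- each hp-partition is an acceptable output for at most $c$ variants.

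Then a correct deterministic algorithm makes at least $L-c$ evaluations on $e^0$. Indeed, if it made fewer, more than $c$ variants would give the same answers as $e^0$, and the algorithm would return the same partition for all of them.

**Proof of Theorem 1.3.** (a) For $s\in\mathbb N_0^d$ let $Q_s:=\prod_i[0,2^{-s_i})$ and $|s|:=\sum_is_i$. For all $p$, let $e^0_p(\Delta)=1$ if $\Delta=Q_s$ with $|s|\le N-1$, and let $e^0_p(\Delta)=0$ otherwise. For each $s^*$ with $|s^*|=N-1$ form a variant by setting the errors of $Q_{s^*}$ to zero. There are $L=\binom{N+d-2}{d-1}$ variants. All these families satisfy (1.2). They also satisfy (1.3), because at most one half of a box contains the origin.

In the variant $s^*$ we have $\sigma_N=0$, as is seen by bisecting $N-1$ times towards $Q_{s^*}$ and using order one on all cells. In any partition of complexity at most $N$, the cell containing the origin is some $Q_s$ with $|s|\le N-1$. So the partition has error zero only if $s=s^*$, and we may take $c=1$.

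(b) Let $e^0_p(\Delta):=|\Delta|$ be the volume. For each dyadic interval $I$ of length $\varepsilon=2^{1-N}$ form a variant by setting $e_p(\Delta):=0$ whenever $\Delta_1\subset I$. These families satisfy (1.2) and (1.3), and $L=\varepsilon^{-1}$. In each variant $\sigma_N=1-\varepsilon$, so (1.5) requires $\mathcal E(\Pi)<1$. The output must therefore have a cell with $\Delta_1\subset I$. Such a cell has depth at least $N-1$, and a full binary tree with at most $N$ leaves has at most two leaves of that depth. Thus we may take $c=2$.

(c) For a box $S=I\times J$ let $I_0,I_1$ be the halves of $I$, let $I_{10},I_{11}$ be the halves of $I_1$, and let $J_0,J_1$ be the halves of $J$. Define four *tiles* and two *successors* of $S$ by

$$\begin{aligned}A_1&=I_0\times J,& A_2&=I_{10}\times J,& S_A&=I_{11}\times J,\\ B_1&=I\times J_1,& B_2&=I_1\times J_0,& S_B&=I_0\times J_0.\end{aligned}$$

Each row is a partition of $S$ obtained by two bisections, and $S_A\cap S_B=\emptyset$. Starting from $\Omega$ as generation $0$ and taking successors, we get $2^j$ disjoint boxes of generation $j$. From now on we use only the tiles of the generations $0,\dots,k-1$.

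We claim that $\Omega$ is not a disjoint union of tiles. Suppose that a box $S$ of generation $j<k$ is a disjoint union of tiles belonging to $S$ or to its descendants under the successor relation. The set $I_{10}\times J_1$ is disjoint from $A_1$, $B_2$, $S_A$ and $S_B$, so $A_2$ or $B_1$ must be used.

- If $A_2$ is used, then $B_1$ and $B_2$ are not, since they meet it. These are the only tiles of $S$ that meet $S_A$.
- If $B_1$ is used, then $A_1$ is not. This is the only tile of $S$ that meets $S_B$.

In both cases a successor of $S$ is a disjoint union of tiles belonging to it or to its descendants. Repeating the argument, we arrive at a box of generation $k$ with this property. Such a box has no tiles, and the claim follows.

Let $e^0_p(\Delta)=0$ if $p\ge2$ and $\Delta$ is a tile, and let $e^0_p(\Delta)=|\Delta|$ otherwise. For each of the $L=2^k$ boxes $S^*$ of generation $k$, form a variant by also setting $e_p(S^*)=0$ for $p\ge2$. All these families satisfy (1.3).

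Following the successors from $\Omega$ to $S^*$ gives a partition into $2k$ tiles and $S^*$. With order two on all cells it has error zero, so $\sigma_{4k+2}=0$ in this variant. An acceptable output thus consists of tiles and $S^*$. By the claim it has a cell that is not a tile, and this cell determines $S^*$. Hence we may take $c=1$. ∎
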